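\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsthm,amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\bn}{\mathbf n}
\newcommand{\ep}{\epsilon}
\newcommand{\te}{\hfill $\Box$}

\title{On the set of attainable average costs of a controlled queue
with countable states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal average cost of a Markov decision process is one end of
the set of costs attained by its deterministic stationary policies.
We study the size of this set for a queue with arrival rate
$\lambda$, finitely many distinct service rates $\mu_a>\lambda$, and
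an unbounded holding cost that is a finite linear combination of real
powers of the queue length. Let $s$ solve
$\sum_a(\lambda/\mu_a)^s=1$. If the holding cost is not a polynomial,
we prove that the set has Hausdorff and box dimension $\min\{1,s\}$
for every choice of such rates and of the operating costs. It is then
a Cantor set of measure zero when $s<1$, and it has positive measure
for almost every cost of the empty state when $s>1$. For each
nonconstant polynomial holding cost, the formula fails for some
rates. Using the recent entropy-rate formula for self-similar
measures, we show that failure requires two finite blocks of actions
to be exactly interchangeable. When $s\le1$, this condition is also
sufficient.
\end{abstract}
\textbf{Keywords}: Markov decision process, countable states,
group-server queue, Hausdorff dimension, restricted projection

\section{Introduction}\label{sec_intro}
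A finite Markov decision process (MDP) has finitely many
deterministic stationary policies. In the ergodic case, randomization
fills the interval between their smallest and largest average costs
\citep{Derman1970}. In nonatomic models with total rewards,
deterministic policies already attain everything that randomized ones
do \citep{Feinberg2002}. Countable-state MDPs lie between these
cases. They have a continuum of deterministic stationary policies,
but every single decision has a weight that cannot be divided.

\cite{Xia2020} equip the space $\cU$ of these policies with a metric
under which it is compact. For the group-server queue of
\cite{Xia2018}, under a uniform convergence assumption, they prove
that the long-run average cost $\eta$ is continuous on $\cU$. Thus
$\eta(\cU)$ is a compact subset of the line, and it contains its
infimum, which is their existence theorem. We ask what the rest of
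this compact set looks like: \emph{how large is the set of average
costs that can be attained without randomization?} Its box dimension,
for instance, tells how many policies are needed to match every
attainable cost to within $\ep$. We have not found this question in
the MDP literature. A related one is studied by \cite{Berg2014} for
equilibrium payoffs of discounted repeated games.

The closest results come from fractal geometry. Write
$\rho_a=\lambda/\mu_a$ for the traffic intensity under action $a$.
The normalizing constants of the queue form finitely many affine
copies of the self-similar set generated by the maps
$x\mapsto\rho_a(1+x)$. Its expected dimension is $\min\{1,s\}$, where
$\sum_a\rho_a^s=1$. \cite{Hochman2014} proves this value for
algebraic parameters if there is no \emph{exact overlap}, that is, if
no two different compositions of the maps coincide. The recent
preprints of \cite{OpenAI2026} and \cite{Kittle2026} remove the
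algebraic assumption. Exact overlaps do occur, however, and they
lower the dimension even for three identical servers
(Example~\ref{ex_three}). Moreover, $\eta$ is a ratio of two series,
one of which carries the unbounded weights $h(n)$ of the holding
cost, so these results do not give the dimension of $\eta(\cU)$. The
projection theorems for self-affine sets of \cite{Falconer2015} and
\cite{Barany2026} work with positive or proximal matrices, whereas
the matrices that arise here are scalar multiples of unipotent ones.

In this paper, we assume that the service rates are distinct and
exceed $\lambda$, and that $h$ is an unbounded finite combination of
real powers of $n$. We prove that the formula
$\dim\eta(\cU)=\min\{1,s\}$ holds for \emph{all} such queues if and
only if $h$ is \emph{not} a polynomial. For $h(n)=n^{3/2}$ or
$h(n)=n+\ep\sqrt n$, there are thus no exceptional rates, even in the
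presence of exact overlaps, and the range has full dimension exactly
when $\sum_a\lambda/\mu_a\ge1$. For polynomial $h$, we show that an
exception requires two blocks of actions that can replace each other
without any effect on the cost. This last statement uses the result
of \cite{OpenAI2026} unless the data are algebraic. Nothing else in
the paper depends on the 2026 preprints.

Several ideas in the proof are borrowed. Bounding one projection by
averaging over the directions seen at different scales goes back to
\cite{Peres2009} and \cite{Hochman2012}. \cite{Algom2024} combine
this method with the restricted projection theorem of \cite{Gan2024}
for self-similar measures with rotations, and
\cite{Lindenstrauss2023} use restricted projections along unipotent
orbits. Lemma~\ref{lem_cells} is a finite-scale formula of the type
of \cite{Ledrappier1985}, written with the projection entropies of
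\cite{Feng2009} and \cite{Feng2023}. Our contribution is to show that
the growing queue length itself sweeps out a curve of directions, and
that a non-polynomial $h$ gives this curve enough coordinates to
distinguish all policies.

Section~\ref{sec_basic} states the main theorem, expands the cost in
powers of the queue length, and gives the upper bound.
Section~\ref{sec_random} proves the lower bound. Polynomial holding
costs and two examples are treated in Section~\ref{sec_poly}, and
Section~\ref{sec_conclusion} lists what remains open.

\section{The Model and the Basic Idea}\label{sec_basic}
The state $n\in\{0,1,\dots\}$ is the number of customers, and
arrivals are Poisson with rate $\lambda>0$. At state $n$, we choose
an action $a$ from a finite set $\cA(n)$ and pay at rate $h(n)+c_a$,
where $c_a\in\bR$ is the operating cost. If $n\ge1$, a departure
occurs at rate $\mu_a>0$. In a group-server queue, $a$ lists the
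numbers of working servers in the groups, and $\mu_a$ and $c_a$ are
their total service rate and total cost rate. Put
$\rho_a:=\lambda/\mu_a$ and $\cU:=\prod_{n\ge0}\cA(n)$. The following
two assumptions are in force throughout, for some integer $n_0\ge0$.

\begin{assumption}\label{ass_rate}
For $n>n_0$, $\cA(n)$ is a fixed set $\cA$ with $|\cA|\ge2$. The
numbers $\rho_a$, $a\in\cA$, are distinct, and
$\bar\rho:=\max_{a\in\cA}\rho_a<1$.
\end{assumption}

\begin{assumption}\label{ass_cost}
For $n>n_0$, $h(n)=\sum_l b_l n^{\alpha_l}$ is a finite sum with real
coefficients $b_l\ne0$ and real exponents $\alpha_1>\alpha_2>\cdots$,
where $\alpha_1>0$.
\end{assumption}

The values $h(0),\dots,h(n_0)$ are arbitrary. We call $h$ a
\emph{polynomial} if every $\alpha_l$ is a nonnegative integer. The
bound $\bar\rho<1$ and polynomial growth of the cost are the two
conditions in Remark~2 of \cite{Xia2020}. Distinctness of the rates
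holds, for example, if only one cheapest action is kept for each
total service rate.

For $u\in\cU$, let $\nu(n,u):=\prod_{i=1}^n\rho_{u(i)}$ be the
un-normalized steady-state probability of state $n$. The long-run
average cost is
\[
\eta(u)=\frac1{Z(u)}\sum_{n=0}^\infty\nu(n,u)[h(n)+c_{u(n)}],
\qquad Z(u):=\sum_{n=0}^\infty\nu(n,u)\ge1.
\]
Both series converge absolutely and uniformly. Hence $\eta$ and $Z$
are bounded and continuous in the product topology, which is the
topology of the metric of \cite{Xia2020}. Define $s>0$ by
\[
\sum_{a\in\cA}\rho_a^s=1.
\]
We write $\dim_H$, $\dim_B$, and $\overline\dim_B$ for the Hausdorff,
box, and upper box dimensions.

\begin{theorem}\label{thm_main}
Under Assumptions~\ref{ass_rate} and \ref{ass_cost}, if $h$ is not a
polynomial, then
\begin{equation}\label{eq_main}
\dim_H\eta(\cU)=\dim_B\eta(\cU)=\min\{1,s\}.
\end{equation}
For such $h$, the following also hold.
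\begin{enumerate}
\item[(a)] If $\sum_{a\in\cA}\rho_a<1$, then $\eta(\cU)$ is a Cantor
set of Lebesgue measure zero.
\item[(b)] If $\sum_{a\in\cA}\rho_a>1$, then, with all other data
fixed, $\eta(\cU)$ has positive Lebesgue measure for almost every
value of $h(0)$.
\end{enumerate}
\end{theorem}

The proof is completed at the end of Section~\ref{sec_random}. We
begin with the effect of the actions taken beyond a given state. For
a finite or infinite word $v=v_1v_2\cdots$ over $\cA$, put
$\nu_i(v):=\rho_{v_1}\cdots\rho_{v_i}$. For $k\ge0$ and $N\ge n_0$,
define
\[
M_k(v):=\sum_i i^k\nu_i(v),\quad K(v):=\sum_i c_{v_i}\nu_i(v),\quad
T_N(v):=\sum_i h(N+i)\nu_i(v)+K(v),
\]
where $i$ runs from $1$ to the length $|v|$. For a finite word $w$,
put $\rho_w:=\nu_{|w|}(w)$. Then
\begin{equation}\label{eq_concat}
M_0(wv)=M_0(w)+\rho_wM_0(v),\qquad
T_N(wv)=T_N(w)+\rho_wT_{N+|w|}(v).
\end{equation}
Suppose that $u$ and $u'$ agree at the states $0,\dots,N$ and
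continue with the words $v$ and $v'$. Subtracting the series for $u'$
from those for $u$ gives
\begin{equation}\label{eq_diff}
\eta(u)-\eta(u')=\frac{\nu(N,u)}{Z(u)}
\Big\{T_N(v)-T_N(v')-\eta(u')[M_0(v)-M_0(v')]\Big\}.
\end{equation}

Next, we expand $T_N$ in powers of $N$. List the set consisting of
$0$ and all the numbers $\alpha_l-k$, $k=0,1,\dots$, as
$e_1>e_2>\cdots$. Define
\[
X_j(v):=\sum_{(l,k):\,\alpha_l-k=e_j}b_l\binom{\alpha_l}{k}M_k(v)
+1_{\{e_j=0\}}K(v).
\]
In particular, $e_1=\alpha_1>0$ and $X_1=b_1M_0$. Fix $D$ with
$e_D\le0$, so that $D\ge2$. Write $X=(X_1,\dots,X_D)$ and
$X_{\le j}=(X_1,\dots,X_j)$. The map $X$ is bounded on the set of all
words and continuous on $\cA^{\mathbb N}$.

\begin{lemma}\label{lem_expand}
Uniformly in the word $v$, as $N\to\infty$,
\begin{equation}\label{eq_expand}
T_N(v)=\sum_{j=1}^DN^{e_j}X_j(v)+O(N^{e_{D+1}}).
\end{equation}
There is a lower triangular matrix $U$ with unit diagonal such that
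\begin{equation}\label{eq_affine}
X(wv)=X(w)+\rho_wU^{|w|}X(v)
\end{equation}
for every finite word $w$ and every word $v$.
\end{lemma}
{\it Proof:} For each $l$, let $k_l$ be the least nonnegative integer
with $\alpha_l-k_l<e_D$. Taylor's formula for $(1+i/N)^{\alpha_l}$
gives
\[
(N+i)^{\alpha_l}=\sum_{k<k_l}\binom{\alpha_l}{k}i^kN^{\alpha_l-k}
+O\big(N^{e_{D+1}}(1+i)^{k_l+|\alpha_l|}\big),\qquad N,i\ge1.
\]
Since $\nu_i(v)\le\bar\rho^{\,i}$, summation yields
(\ref{eq_expand}). Put $U_{ij}:=\binom{e_j}{k}$ if $e_i=e_j-k$ for an
integer $k\ge0$, and $U_{ij}:=0$ otherwise. Then
$(N+1)^{e_j}=\sum_{i\le D}U_{ij}N^{e_i}+O(N^{e_{D+1}})$. Insert
(\ref{eq_expand}) into (\ref{eq_concat}) and compare the coefficients
of the powers of $N$. This proves (\ref{eq_affine}) for $|w|=1$, and
the general case follows by induction. \te

Because $U-I$ is nilpotent, the norms of $U^n$ and $U^{-n}$ grow at
most polynomially in $n$. The next lemma is the only place where we
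use that $h$ is not a polynomial. Its compactness argument is of the
kind behind higher-order transversality in \cite{Hochman2014}.

\begin{lemma}\label{lem_inj}
If $h$ is not a polynomial and $D$ is large enough, then $X$ is
injective on $\cA^{\mathbb N}$.
\end{lemma}
{\it Proof:} Consider the pairs of infinite words $(v,v')$ with
$v_1\ne v_1'$ and $M_k(v)=M_k(v')$ for all $k\le k_0$. They form a
compact set, which decreases with $k_0$. Suppose that a pair lies in
all these sets. The function
$\sum_{n\ge1}[\nu_n(v)-\nu_n(v')]\exp(nz)$ is analytic for
$\mathrm{Re}\,z<\ln(1/\bar\rho)$, and it vanishes at $0$ with all its
derivatives. Hence its coefficients are zero, and
$\rho_{v_1}=\rho_{v_1'}$, contrary to Assumption~\ref{ass_rate}.
Therefore, for some $k_0$, the numbers $M_0(v),\dots,M_{k_0}(v)$
determine $v_1$.

Let $\alpha_l$ be the largest exponent that is not a nonnegative
integer, and take $D$ with $e_D\le\min\{0,\alpha_l-k_0\}$. For
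$k\le k_0$, consider the coordinate $X_j$ with $e_j=\alpha_l-k$. Since
$e_j$ is not a nonnegative integer, neither $K$ nor any exponent
larger than $\alpha_l$ contributes to $X_j$. Thus $X_j$ equals
$b_l\binom{\alpha_l}{k}M_k$ plus a linear combination of
$M_0,\dots,M_{k-1}$, and $\binom{\alpha_l}{k}\ne0$. So $X(v)$
determines $M_0(v),\dots,M_{k_0}(v)$, and hence $v_1$. By
(\ref{eq_affine}), it then determines $X(v_2v_3\cdots)$, and we
repeat the argument. \te

\begin{lemma}\label{lem_upper}
Let $V\subseteq\cA^L$ with $|V|\ge2$, and let $s_V$ solve
$\sum_{w\in V}\rho_w^{s_V}=1$. Let $\cU_V$ be the set of policies that
continue after state $n_0$ with a concatenation of words of $V$. Then
$\overline\dim_B\eta(\cU_V)\le s_V$. In particular,
$\overline\dim_B\eta(\cU)\le\min\{1,s\}$.
\end{lemma}
{\it Proof:} Stop each concatenation as soon as the word $w$ obtained
satisfies $\rho_w\le\ep$. The stopped words satisfy
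$\sum\rho_w^{s_V}=1$, and each $\rho_w$ is at least a constant times
$\ep$. Hence there are $O(\ep^{-s_V})$ of them, each of length
$O(\log(1/\ep))$. By (\ref{eq_diff}) and (\ref{eq_expand}), fixing the
actions at $0,\dots,n_0$ and the stopped word confines $\eta$ to an
interval of length $O(\ep\log^{\alpha_1}(1/\ep))$. \te

\noindent\textbf{Remark~1.} By (\ref{eq_diff}) and
(\ref{eq_expand}), the actions beyond state $N$ affect the cost
essentially through the projection of $X$ in the direction
$(N^{e_1},\dots,N^{e_D})$. The vector $X$ loses no information, by
Lemma~\ref{lem_inj}, although a particular projection of it may.
Write $N=2^pt$ with $1\le t<2$. After the coordinates are rescaled,
the direction becomes $(t^{e_1},\dots,t^{e_D})$, which traces a fixed
curve each time the queue length doubles. Most directions on this
curve lose almost nothing, and a dimension bound needs only most
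scales. The average over $N$ therefore replaces the usual average
over the parameters of the model. \te

\section{Randomly Chosen Policies}\label{sec_random}
In this section, we draw a deterministic policy at random and bound
the dimension of the distribution of its cost. Until the proof of
Theorem~\ref{thm_main}, $h$ may or may not be a polynomial.
Logarithms and Shannon entropies $H(\cdot)$ are in base $2$.

Fix $W\subseteq\cA^L$, $|W|\ge2$, such that all $w\in W$ have the same
weight $\rho_w=r=2^{-\chi}$. Let $\omega=\omega_1\omega_2\cdots$ be a
concatenation of independent blocks, each uniform on $W$. Write
$\omega_{(k,l]}:=\omega_{k+1}\cdots\omega_l$ and
$\theta^k\omega:=\omega_{k+1}\omega_{k+2}\cdots$. Fix any actions at
the states $0,\dots,n_0$ and continue with $\omega$. We denote the
values of $\eta$ and $Z$ at this policy by $\eta(\omega)$ and
$Z(\omega)$. By (\ref{eq_affine}),
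\begin{equation}\label{eq_shift}
X(\omega)=X(\omega_{(0,k]})+r^kU^{kL}X(\theta^k\omega).
\end{equation}
Define $H_0:=\log|W|$ and, for $1\le j\le D$,
\[
H_j:=H(\omega_1\mid X_{\le j}(\omega)),\quad
\gamma_j:=\frac{H_{j-1}-H_j}{\chi}\ge0,\quad
\gamma:=\sum_{j=1}^D\gamma_j=\frac{H_0-H_D}{\chi}.
\]
Since $U$ is triangular and invertible, $X_{\le j}(\omega)$ and
$X_{\le j}(\theta^k\omega)$ determine each other once
$\omega_{(0,k]}$ is given. Independence of the blocks and the chain
rule then give
\begin{equation}\label{eq_chain}
H\big(\omega_{(k,l]}\mid\omega_{(0,k]},X_{\le j}(\omega)\big)=(l-k)H_j.
\end{equation}

First, we estimate the probability of a box with unequal sides. Let
$p$ be a large integer and put $\widetilde X:=X(\omega_{(0,p^2]})$.
This vector depends on finitely many blocks and differs from
$X(\omega)$ by at most $p^{O(1)}r^{p^2}$. For a real vector
$\bn=(n_1,\dots,n_D)$, a \emph{cell of level $\bn$} is a set
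$\prod_j[i_j2^{-n_j},(i_j+1)2^{-n_j})$ with integers $i_j$. Let
$Q_{\bn}=Q_{\bn}(\omega)$ be the cell containing $\widetilde X$. Let
$I_{\bn}$ be the random variable equal to
$-\log\bP(\widetilde X\in Q)$ on the event $\{Q_{\bn}=Q\}$, so that
$\bE I_{\bn}=H(Q_{\bn})$.

\begin{lemma}\label{lem_cells}
If $\bn=\bn(p)$ satisfies $n_1\ge\dots\ge n_D\ge0$ and $n_1=O(p)$,
then
\[
\bE\Big|I_{\bn}-\sum_{j=1}^D\gamma_jn_j\Big|=o(p),\qquad p\to\infty.
\]
\end{lemma}
{\it Proof:} Put $k_j:=\lfloor n_j/\chi\rfloor$, $k_{D+1}:=0$, and
$\Gamma:=\sum_{j=1}^D(k_j-k_{j+1})H_j$. Summation by parts gives
\begin{equation}\label{eq_parts}
k_1H_0-\Gamma=\sum_j\gamma_jn_j+O(1).
\end{equation}

We first bound the mean of $I_{\bn}$ from above. By (\ref{eq_shift}),
the prefix $\omega_{(0,k]}$, $k=O(p)$, determines $\widetilde X$ to
within $p^{O(1)}r^k$. Hence $Q_{\bn}$ has only $p^{O(1)}$ possible
values given $\omega_{(0,k_1]}$. The same is true given
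$\omega_{(0,k_{j+1}]}$ and $X_{\le j}(\omega)$, because the former
controls the coordinates after the $j$th and the latter controls the
others. Thus (\ref{eq_chain}) implies
\[
H\big(\omega_{(k_{j+1},k_j]}\mid\omega_{(0,k_{j+1}]},Q_{\bn}\big)
\ge(k_j-k_{j+1})H_j-O(\log p).
\]
Summing over $j$, we get
$H(\omega_{(0,k_1]}\mid Q_{\bn})\ge\Gamma-O(\log p)$. Therefore,
\begin{equation}\label{eq_mean}
\bE I_{\bn}=H(\omega_{(0,k_1]},Q_{\bn})
-H(\omega_{(0,k_1]}\mid Q_{\bn})\le k_1H_0-\Gamma+O(\log p).
\end{equation}

We next bound $I_{\bn}$ from below in probability. There are strictly
positive probability vectors $q_j(\cdot\mid x)$ on $W$, continuous in
$x\in\bR^j$, for which $-\bE\log q_j(\omega_1\mid X_{\le j}(\omega))$
is arbitrarily close to $H_j$. To obtain them, approximate the
conditional law of $\omega_1$ in $L^1$ by a continuous one, and mix it
with a small amount of the uniform law. Given $\ep>0$, we can thus
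choose the $q_j$, independently of $p$, so that
\[
S(\omega):=-\sum_{j=1}^D\ \sum_{k_{j+1}\le i<k_j}
\log q_j\big(\omega_{i+1}\mid X_{\le j}(\theta^i\omega)\big)
\]
has mean at most $\Gamma+\ep p$. By stationarity and the $L^1$ ergodic
theorem, $\bE|S-\bE S|=o(p)$. So the event
$G:=\{S\le\Gamma+2\ep p\}$ has probability tending to $1$.

Fix a cell $Q$. We define a probability $P_Q$ on $W^{k_1}$ one block
at a time. Let $w\in W^i$ be the current prefix, with
$k_{j+1}\le i<k_j$. If some sequence with prefix $w$ has cell $Q$,
select one such sequence $\omega^w$, and draw the next block from
$q_j(\cdot\mid X_{\le j}(\theta^i\omega^w))$. Otherwise, draw it
uniformly. If $\omega$ has prefix $w$ and cell $Q$, then
$|X_{\le j}(\omega)-X_{\le j}(\omega^w)|=O(2^{-n_j})$. By
(\ref{eq_shift}) and triangularity,
\[
|X_{\le j}(\theta^i\omega)-X_{\le j}(\theta^i\omega^w)|
\le p^{O(1)}r^{k_j-i}.
\]
This tends to $0$ uniformly for $i\le k_j-\sqrt p$. Since $\log q_j$
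is bounded and uniformly continuous on the range of $X_{\le j}$, we
obtain
\[
-\log P_Q(\omega_{(0,k_1]})=S(\omega)+o(p),
\]
uniformly in $Q$ and in the sequences $\omega$ with cell $Q$. For
large $p$, the sequences in $G$ with cell $Q$ therefore have at most
$2^{\Gamma+3\ep p}$ different prefixes $\omega_{(0,k_1]}$, and
\[
\bP(G,\ \widetilde X\in Q)\le2^{-k_1H_0+\Gamma+3\ep p}.
\]
The cells with $\bP(G\mid\widetilde X\in Q)<1/2$ have total
probability at most $2\bP(G^c)$. Hence
$I_{\bn}\ge k_1H_0-\Gamma-3\ep p-1$ with probability tending to $1$.

As $\ep$ is arbitrary, $I_{\bn}\ge0$, and $\sum_j\gamma_jn_j=O(p)$, the
negative part of $I_{\bn}-\sum_j\gamma_jn_j$ has mean $o(p)$. By
(\ref{eq_parts}) and (\ref{eq_mean}), so does the positive part. \te

For $\bn=(p,0,\dots,0)$, the cell $Q_{\bn}$ has $O(2^p)$ possible
values. Lemma~\ref{lem_cells} thus shows that $\gamma_1\le1$.

Second, we consider the projections
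$\Pi_t(y):=\sum_{j=1}^Dt^{e_j}y_j$, $1\le t\le2$. Their direction
$\xi(t):=(t^{e_1},\dots,t^{e_D})$ is \emph{non-degenerate}, that is,
\[
\det[\xi,\xi',\dots,\xi^{(D-1)}](t)
=t^{\sum_je_j-D(D-1)/2}\prod_{i<j}(e_j-e_i)\ne0.
\]
Let $\delta=2^{-\ell}$ with $\ell$ a large integer. For each
\emph{net point} $t\in\{1,1+\delta,\dots,2-\delta\}$, tile $\bR^D$ by
a grid of $\delta\times1\times\dots\times1$ boxes whose short side is
parallel to $\xi(t)$. We use the following rank-one case of
\citet[Theorem~2.1]{Gan2024}.\footnote{Their curve is an
antiderivative of $\xi$, and their measures lie in the unit ball,
which affects only the constants. They write out the proof for the
moment curve and note that it applies to every non-degenerate curve.
\citet[Theorem~3.3]{Algom2024} use the estimate in that generality.}

\begin{quote}
Let $0<\beta<1$ and $\ep>0$. Let $\zeta$ be a finite measure on a
fixed bounded subset of $\bR^D$ that gives mass at most $Ax^\beta$ to
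every ball of radius $x>0$. Let $\mathcal T$ be a family of tiles such
that every point of the support of $\zeta$ lies in at least
$\delta^{\ep-1}$ of them. Then
\begin{equation}\label{eq_GGW}
|\mathcal T|\ge c\,\zeta(\bR^D)A^{-1}\delta^{-1-\beta+C_0\sqrt\ep}.
\end{equation}
Here $c>0$ and $C_0$ do not depend on $\delta$, $\zeta$, $A$, or
$\mathcal T$, and $C_0$ does not depend on $\ep$.
\end{quote}

\begin{lemma}\label{lem_proj}
Let $0<\beta_1<\beta_2<1$. For every sufficiently small $\ep>0$, the
following holds for all sufficiently small $\delta=2^{-\ell}$. Let
$\zeta$ be a measure on $[0,1]^D$ of total mass at most $1$ that gives
mass at most $\delta^{-\ep}x^{\beta_2}$ to every ball of radius
$x\ge\delta$. Then there are Borel sets $F_t$, $1\le t<2$, constant
in $t$ between consecutive net points, such that
\[
\int_1^2\zeta(F_t)\,dt\le2\delta^\ep
\quad\text{and}\quad
\zeta\{y\notin F_t:\Pi_t(y)\in J\}=O(\delta^{\beta_1}),
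\]
uniformly in $\zeta$, in $t$, and in the intervals $J$ of length
$\delta$.
\end{lemma}
{\it Proof:} For a net point $t$, let $F_t$ be the union of those
slabs $\{y\in[0,1]^D:i\delta\le\Pi_t(y)<(i+1)\delta\}$ whose mass
exceeds $\delta^{\beta_1}$. Use the same set throughout
$[t,t+\delta)$. On this interval, $\Pi_t(y)$ changes by $O(\delta)$,
so the second assertion holds.

For a net point $t$, the set $F_t$ consists of at most
$\delta^{-\beta_1}$ slabs. Its $2\delta$-neighborhood is therefore
covered by $O(\delta^{-\beta_1})$ tiles belonging to $t$. Collecting
these tiles over all net points, we obtain a family $\mathcal T$ with
$|\mathcal T|=O(\delta^{-1-\beta_1})$. Let $F$ be the set of points
that lie in $F_t$ for at least $\delta^{\ep-1}$ net points. Convolve
$\zeta|_F$ with the uniform distribution on the ball of radius
$\delta$ about $0$. The result satisfies the hypotheses of
(\ref{eq_GGW}) with $\beta=\beta_2$ and $A=O(\delta^{-\ep})$. Hence
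\[
\zeta(F)=O\big(\delta^{\beta_2-\beta_1-\ep-C_0\sqrt\ep}\big)
\le\delta^\ep
\]
for small $\ep$ and $\delta$. Finally,
$\int_1^2\zeta(F_t)\,dt\le\zeta(F)+\delta^\ep$. \te

Third, we apply the last two lemmas to the states between $2^p$ and
$2^{p+1}$. Let $\cM_p:=\{m:2^p\le n_0+mL<2^{p+1}\}$. Fix
$0<\kappa<\min\{1,e_1,e_D-e_{D+1}\}$. For $m\in\cM_p$ and
$1\le j\le D$, put
\[
\ell:=\lfloor\kappa p\rfloor,\quad\delta:=2^{-\ell},\quad
n_j:=(e_j-e_D)p,
\]
\[
t_m:=2^{-p}(n_0+mL),\quad\sigma_m:=r^m2^{e_Dp},\quad
\tau_m:=r^m2^{-n_1}.
\]
We treat two cases together. The second one is needed only for
Theorem~\ref{thm_main}(b).
\begin{itemize}
\item Case 1: $Y:=\eta(\omega)$, $B_m:=[-\sigma_m,\sigma_m]$, and
$0<\beta<\min\{1,\gamma\}$.
\item Case 2: $Y:=(Z(\omega),\eta(\omega))$,
$B_m:=[-\tau_m,\tau_m]\times[-\sigma_m,\sigma_m]$, and
$1<\beta<\min\{1+\gamma_1,\gamma\}$.
\end{itemize}

\begin{lemma}\label{lem_scale}
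In either case, there are a constant $C\ge1$ and events $G_m$,
$m\in\cM_p$, with the following properties. The event $G_m$ depends
only on $\omega_{(m,m+p^2]}$. The average of $\bP(G_m^c)$ over
$m\in\cM_p$ tends to $0$ as $p\to\infty$. For all large $p$, all
$m\in\cM_p$, and all $z$,
\begin{equation}\label{eq_scale}
\bP(G_m,\ Y\in z+\delta B_m)\le\delta^\beta\,\bP(Y\in z+CB_m).
\end{equation}
\end{lemma}
{\it Proof:} Let $y(\omega)\in[0,1)^D$ be the relative position of
$\widetilde X$ in its cell of level $\bn$, so that $y_j$ is the
fractional part of $2^{n_j}\widetilde X_j$. By an \emph{atom}, we mean
an event that specifies $\omega_{(0,m]}$ and
$Q_{\bn}(\theta^m\omega)$. Let $\omega$ and $\omega'$ belong to one
atom, and write $y=y(\theta^m\omega)$ and $y'=y(\theta^m\omega')$.
Then
\[
X_j(\theta^m\omega)-X_j(\theta^m\omega')
=2^{-n_j}[y_j-y_j'+O(\delta)].
\]
For $N=n_0+mL$, we have $N^{e_j}2^{-n_j}=t_m^{e_j}2^{e_Dp}$. By the
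choice of $\kappa$, both $N^{e_{D+1}}$ and $2^{-n_1}$ are
$O(\delta2^{e_Dp})$. Recall that $M_0=X_1/b_1$, and write
$\nu(N,u)=\nu_*r^m$ with a constant $\nu_*>0$. From (\ref{eq_diff}),
(\ref{eq_expand}), and the definition of $Z$, we get
\begin{align}
\eta(\omega)-\eta(\omega')&=\frac{\nu_*\sigma_m}{Z(\omega)}
\big[\Pi_{t_m}(y-y')+O(\delta)\big],\label{eq_lin1}\\
Z(\omega)-Z(\omega')&=\frac{\nu_*\tau_m}{b_1}
\big[y_1-y_1'+O(\delta)\big].\label{eq_lin2}
\end{align}
In particular, for a suitable $C$, every atom that meets
$\{Y\in z+\delta B_m\}$ is contained in $\{Y\in z+CB_m\}$. To prove
(\ref{eq_scale}), it is thus enough to show that the event on its
left-hand side has conditional probability at most $\delta^\beta$ on
each atom.

In Case 1, choose $\beta<\beta_1<\beta_2<\min\{1,\gamma\}$, and take
$\ep$ as in Lemma~\ref{lem_proj}. Put $\bn^i:=(n_1+i,\dots,n_D+i)$,
and let $G$ be the event that
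\[
I_{\bn^i}-I_{\bn}\ge\gamma i-\ep\ell/2,\qquad i=0,1,\dots,\ell.
\]
Since $I_{\bn^i}$ is nondecreasing in $i$, it suffices to control it
at a bounded number of values of $i$, spaced by a small multiple of
$\ell$. So Lemma~\ref{lem_cells} gives $\bP(G)\to1$. For each cell $Q$
of level $\bn$ and of positive probability, define
\[
\zeta_Q(\cdot):=\bP(G,\ y(\omega)\in\cdot\mid\widetilde X\in Q).
\]
Dyadic cubes of side $2^{-i}$, $i\le\ell$, correspond to the cells of
level $\bn^i$ in $Q$. By the definition of $G$, their $\zeta_Q$-mass
is at most $\delta^{-\ep/2}2^{-\gamma i}$. Hence Lemma~\ref{lem_proj}
applies to $\zeta_Q$ and gives sets $F_{Q,t}$. Define
\[
G_m:=\{\theta^m\omega\in G,\ y(\theta^m\omega)\notin F_{Q,t_m}\},
\quad\text{where }Q=Q_{\bn}(\theta^m\omega).
\]
The points $t_m$ have spacing $L2^{-p}\le\delta$, so every interval of
length $\delta$ contains a fraction $O(\delta)$ of them. The average
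of $\bP(G_m^c)$ is therefore at most $\bP(G^c)+O(\delta^\ep)$. On an
atom, $\theta^m\omega$ has the law of $\omega$ given
$\widetilde X\in Q$. By (\ref{eq_lin1}), the condition
$Y\in z+\delta B_m$ confines $\Pi_{t_m}(y)$ to an interval of length
$O(\delta)$. The conditional probability is thus
$O(\delta^{\beta_1})\le\delta^\beta$.

In Case 2, choose
$\beta-\gamma_1<\beta_1<\beta_2<\min\{1,\gamma-\gamma_1\}$. Note that
$\beta_1>0$ because $\gamma_1\le1$. Take $\ep$ as in
Lemma~\ref{lem_proj}, with $\gamma_1+\beta_1-\ep>\beta$. Now put
$\bn^i:=(n_1+\ell,n_2+i,\dots,n_D+i)$, and let $G$ be the event that
\[
I_{\bn^0}-I_{\bn}\ge(\gamma_1-\ep)\ell,\qquad
I_{\bn^i}-I_{\bn^0}\ge(\gamma-\gamma_1)i-\ep\ell/2
\quad(0\le i\le\ell).
\]
Again $\bP(G)\to1$. Define $\zeta_Q$, $F_{Q,t}$, and $G_m$ as above,
with the same $y$, but with $Q$ ranging over the cells of level
$\bn^0$. A dyadic cube of side $2^{-i}$ corresponds to at most one
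cell of level $\bn^i$ in such a $Q$. So Lemma~\ref{lem_proj} still
applies, and the average of $\bP(G_m^c)$ tends to $0$. On an atom, the
condition on $Z$ leaves $O(1)$ cells of level $\bn^0$, by
(\ref{eq_lin2}). Each of them that meets $G$ has conditional
probability at most $\delta^{\gamma_1-\ep}$. Within each, $G_m$ and
the condition on $\eta$ give a further factor $O(\delta^{\beta_1})$.
The total is $O(\delta^{\gamma_1+\beta_1-\ep})\le\delta^\beta$. \te

Finally, we combine the estimates at different scales.

\begin{lemma}\label{lem_lower}
The range of $\eta(\omega)$ has Hausdorff dimension at least
$\min\{1,\gamma\}$. If $\gamma>1$ and $\gamma_1>0$, the range of
$(Z(\omega),\eta(\omega))$ has Hausdorff dimension greater than $1$.
\end{lemma}
{\it Proof:} We show that the range of $Y$ has dimension at least
$\beta$ in either case. Let $\Lambda$ be the law of $Y$, let
$\Lambda_m(\cdot):=\bP(G_m,Y\in\cdot)$, and fix $0<\ep<\beta/2$.
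Partition the line or the plane into a grid of half-open translates of
$(\delta/2)B_m$. For a member $J$ of the grid, let $J^+$ be the union
of $J$ and its at most eight neighbors. Let $E_m$ be the event that
$G_m$ occurs and the member $J$ containing $Y$ satisfies
$\Lambda_m(J)<\delta^\ep\Lambda(J^+)$. Summing over these $J$ gives
$\bP(E_m)\le9\delta^\ep$. On $G_m\setminus E_m$, we have
$Y+(\delta/2)B_m\subseteq J^+$ and $J\subseteq Y+\delta B_m$, so
(\ref{eq_scale}) yields
\begin{equation}\label{eq_gain}
\Lambda\big(Y+(\delta/2)B_m\big)\le\delta^{-\ep}\Lambda_m(J)
\le\delta^{\beta-\ep}\Lambda(Y+CB_m).
\end{equation}

Call $m$ \emph{good} if $G_m\setminus E_m$ occurs. For
$m,m'\in\cM_p$ with $|m-m'|\ge p^2$, the events $G_m$ and $G_{m'}$ are
independent. Hence the fraction of $m\in\cM_p$ for which $G_m$ fails
has variance $O(p^22^{-p})$, and its mean tends to $0$. The fraction
for which $E_m$ occurs has mean at most $9\delta^\ep$, which is
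summable in $p$. By the Borel--Cantelli lemma, both fractions tend to
$0$ almost surely. So the good integers almost surely have density
$1$.

Put $\Phi(m):=-\log\Lambda(Y+CB_m)$. Since $e_D\le0<e_1$, we have
$B_{m+1}\subseteq rB_m$, also when $p$ changes. Thus $\Phi$ is
nondecreasing. Let $k_p=\ell/\chi+O(1)$ be the least integer with
$Cr^{k_p}\le\delta/2$. For large good $m\in\cM_p$, (\ref{eq_gain})
gives
\[
\Phi(m+k_p)-\Phi(m)\ge(\beta-\ep)\ell\ge(\beta-2\ep)\chi k_p.
\]
Move along the integers, going from $m$ to $m+k_p$ if $m$ is good and
to $m+1$ otherwise. Before $M$ is passed, there are $o(M)$ steps of
the second kind, and every step has length $O(\log M)$. Therefore,
$\liminf_{M\to\infty}\Phi(M)/(\chi M)\ge\beta-2\ep$ almost surely.
The set $B_M$ contains a ball of radius $2^{-\chi M}M^{-O(1)}$ about
$0$. So the lower local dimension of $\Lambda$ is at least
$\beta-2\ep$ at $\Lambda$-almost every point. The mass distribution
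principle \citep[Chapter~10]{Falconer1997} completes the proof, as
$\ep$ is arbitrary. \te

We now choose $W$. Take integers $L_a$ with $\sum_aL_a=L$ and
$L_a/L\to\rho_a^s$ as $L\to\infty$. Let $W$ consist of all words in
which each $a\in\cA$ occurs exactly $L_a$ times. These words have a
common weight, and Stirling's formula gives
\begin{equation}\label{eq_type}
\frac{\log|W|}{\chi}\longrightarrow
\frac{\sum_a\rho_a^s\log\rho_a^s}{\sum_a\rho_a^s\log\rho_a}=s.
\end{equation}

\noindent{\it Proof of Theorem~\ref{thm_main}:} Take $D$ as in
Lemma~\ref{lem_inj}. Then $H_D=0$ and $\gamma=\log|W|/\chi$. So
(\ref{eq_main}) follows from (\ref{eq_type}) and
Lemmas~\ref{lem_upper} and \ref{lem_lower}.

(a) Here $s<1$, so the compact set $\eta(\cU)$ has measure zero and
contains no interval. In the lower bound, $n_0$ may be increased and
the actions at $0,\dots,n_0$ are arbitrary. Hence the image of every
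nonempty open subset of $\cU$ has dimension $s>0$. By continuity of
$\eta$, the set $\eta(\cU)$ has no isolated point.

(b) Here $s>1$, so $\gamma>1$ for large $L$. Also, $W$ then contains
two words $abw$ and $baw$ with $a\ne b$. Their values of $M_0$ differ
by $\rho_a-\rho_b\ne0$. Since
$\bE[M_0(\omega)\mid\omega_1]=M_0(\omega_1)+r\,\bE M_0(\omega)$, the
variables $X_1(\omega)$ and $\omega_1$ are not independent, and so
$\gamma_1>0$. By Lemma~\ref{lem_lower}, and because $Z$ is bounded and
at least $1$, the compact set $\{(1/Z(u),\eta(u)):u\in\cU\}$ has
Hausdorff dimension greater than $1$. By the theorem of
\cite{Marstrand1954}, almost every orthogonal projection of such a
planar set has positive length. Adding $x$ to $h(0)$ replaces
$\eta(u)$ by $\eta(u)+x/Z(u)$, which proves (b). \te

\section{Polynomial Holding Costs}\label{sec_poly}
Let $h$ be a polynomial of degree $d\ge1$, and take $D=d+1$. The
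expansion (\ref{eq_expand}) is now exact, and the cost sees only the
moments $M_0,\dots,M_d$ and the operating cost $K$. We call two
different finite words $w,w'$ of equal length \emph{interchangeable}
if $\rho_w=\rho_{w'}$ and $X(w)=X(w')$. The last condition reads
\[
M_k(w)=M_k(w')\quad(0\le k<d),\qquad
b_1M_d(w)+K(w)=b_1M_d(w')+K(w').
\]
By (\ref{eq_concat}) and (\ref{eq_diff}), replacing $w'$ by $w$
anywhere beyond state $n_0$ leaves $\eta$ unchanged.

To show that this is the only obstruction to (\ref{eq_main}), we use
the following case of the entropy-rate formula of \cite{OpenAI2026};
see also \cite{Kittle2026}.

\begin{quote}
Let $0<q<1$, and let $\phi_1,\phi_2,\dots$ be i.i.d.\ real random
variables with finitely many values. Put
$Y_m:=\sum_{i=1}^mq^{i-1}\phi_i$. Then the law of $Y_\infty$ has
Hausdorff dimension
\begin{equation}\label{eq_rate}
\min\Big\{1,\ \lim_{m\to\infty}\frac{H(Y_m)}{m\log(1/q)}\Big\}.
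\end{equation}
\end{quote}
When $q$ and the values of $\phi_1$ are algebraic, this already
follows from \citet[Theorem~1.3 and Lemma~5.10]{Hochman2014}. We also
use the standard fact that this dimension is at most
$\liminf_{p\to\infty}H(\lfloor2^pY_\infty\rfloor)/p$.

\begin{lemma}\label{lem_free}
If there are no interchangeable words, then every set $W$ as in
Section~\ref{sec_random} satisfies
$\gamma\ge\min\{1,\log|W|/\chi\}$.
\end{lemma}
{\it Proof:} Put $g_0:=0$ and
$g_j:=\lim_{k\to\infty}H(X_{\le j}(\omega_{(0,k]}))/(k\chi)$. The limit
exists because these entropies are subadditive, by
(\ref{eq_affine}). By hypothesis, $X$ is injective on each $W^k$, so
$g_D=\log|W|/\chi$. We prove that
\begin{equation}\label{eq_step}
\min\{1,g_j\}\le g_{j-1}+\gamma_j,\qquad1\le j\le D.
\end{equation}
Induction on $j$ then gives
$\min\{1,g_j\}\le\gamma_1+\dots+\gamma_j$, and the lemma follows.

Fix $j$, and fix $k$ with $q:=r^k<1/2$. Cut $\omega$ into consecutive
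words $w_1,w_2,\dots$ of $k$ blocks each, and put
$x_i:=X_{\le j-1}(w_i)$, a constant if $j=1$. Let $\mathbb F$ be the
field generated by $q$ and the numbers $X_j(w)$, $w\in W^k$. To each
possible value $x$ of $x_1$, assign a real number $\psi(x)$, so that
these numbers together with $1$ are linearly independent over
$\mathbb F$. They can be chosen algebraic if $\mathbb F$ is a number
field. Put $\phi_i:=\psi(x_i)+X_j(w_i)$, and define $Y_m$ as above.

By (\ref{eq_affine}) and triangularity, both
\begin{equation}\label{eq_known}
X_{\le j-1}(w_1\cdots w_m)\quad\text{and}\quad X_j(w_1\cdots w_m)-Y_m
\end{equation}
are functions of $x_1,\dots,x_m$. By linear independence, $Y_m$
determines $\sum_{i\le m:\,x_i=x}q^{i-1}$ for every $x$. Since
$q<1/2$, it determines $x_1,\dots,x_m$, and hence also
$X_{\le j}(w_1\cdots w_m)$. By (\ref{eq_rate}), the law of $Y_\infty$
has dimension at least $\min\{1,g_j\}$.

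For an upper bound, put $p:=\lceil mk\chi\rceil$. Let $Q$ be the cell
of $\widetilde X$ at the level whose first $j$ entries are $p$ and
whose other entries are $0$. Define $Q'$ in the same way with $j-1$ in
place of $j$. Lemma~\ref{lem_cells} gives
$H(Q\mid Q')=H(Q)-H(Q')=\gamma_jp+o(p)$. Moreover,
\[
|Y_\infty-Y_m|=O(2^{-p}),\qquad
|\widetilde X-X(w_1\cdots w_m)|\le p^{O(1)}2^{-p}.
\]
In view of (\ref{eq_known}), $Q'$ has $p^{O(1)}$ possible values given
$x_1,\dots,x_m$. So does $\lfloor2^pY_\infty\rfloor$ given
$x_1,\dots,x_m$ and $Q$. Therefore,
\[
H(\lfloor2^pY_\infty\rfloor)\le mH(x_1)+H(Q\mid Q')+O(\log p).
\]
Dividing by $p$ and letting $m\to\infty$, we get
$\min\{1,g_j\}\le H(x_1)/(k\chi)+\gamma_j$. Letting $k\to\infty$ proves
(\ref{eq_step}). \te

\begin{theorem}\label{thm_poly}
Under Assumptions~\ref{ass_rate} and \ref{ass_cost}, let $h$ be a
polynomial.
\begin{enumerate}
\item[(a)] If there are no interchangeable words, then
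(\ref{eq_main}) holds. For given service rates, this is the case for
all $0<\lambda<\min_{a\in\cA}\mu_a$ outside a countable set that does
not depend on the costs.
\item[(b)] If there are interchangeable words, then
$\overline\dim_B\eta(\cU)<s$. In particular, (\ref{eq_main}) then
fails whenever $\sum_{a\in\cA}\rho_a\le1$.
\end{enumerate}
\end{theorem}
{\it Proof:} (a) The first statement follows from (\ref{eq_type}) and
Lemmas~\ref{lem_upper}, \ref{lem_lower}, and \ref{lem_free}. If $w$ and
$w'$ first differ at position $i$, then $M_0(w)-M_0(w')$ is a
polynomial in $\lambda$ with a nonzero coefficient of $\lambda^i$. The
roots of all these polynomials form the required countable set.

(b) Let $w,w'\in\cA^L$ be interchangeable. Cut a policy beyond state
$n_0$ into blocks of length $L$, and replace every block $w'$ by $w$.
Finitely many replacements do not change $\eta$, and by continuity
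neither do infinitely many. Thus $\eta(\cU)=\eta(\cU_V)$ for
$V=\cA^L\setminus\{w'\}$. Since $s_V<s$, Lemma~\ref{lem_upper} gives
the result. \te

The first example shows that no polynomial can be admitted in
Theorem~\ref{thm_main}.

\begin{example}\label{ex_poly}
Let $h$ be any polynomial of degree $d\ge1$. Put $L=d+3$ and
$\rho=1/(2d+8)$. For a small rational $\ep>0$, define $\nu_0'=1$ and
\[
\nu_i'=\rho^i+\ep(-1)^i\binom{d+1}{i-1},\qquad1\le i\le L.
\]
Let $\cA$ have one action for each distinct number among $\rho$ and
the ratios $\nu_i'/\nu_{i-1}'$, with that number as its traffic
intensity. There are at most $d+4$ such numbers, and for small $\ep$
they lie in $(0,2\rho)$. Hence $\sum_a\rho_a<1$. Let $c_a=c\mu_a$ for a
constant $c$. As the intensities are rational, the actions can be
realized as numbers of working servers in a single group.

Let $w$ and $w'$ be the words of length $L$ with $\nu_i(w)=\rho^i$ and
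$\nu_i(w')=\nu_i'$. They are different, and
$\rho_w=\rho_{w'}=\rho^L$. A difference of order $d+1$ annihilates
polynomials of degree at most $d$, so $M_k(w)=M_k(w')$ for $k\le d$.
Finally, $K(w)=c\lambda[1+M_0(w)-\rho_w]=K(w')$. The two words are
interchangeable, and (\ref{eq_main}) fails. By
Theorem~\ref{thm_main}, adding any nonzero multiple of $1/n$ to $h(n)$,
$n\ge1$, restores it. \te
\end{example}

The second example shows that, even for a linear holding cost,
$\eta(\cU)$ can have larger dimension than the underlying self-similar
set.

\begin{example}\label{ex_three}
Consider three identical servers, each of rate $2\lambda$ and of the
same operating cost, and let $h(n)=n$. The action is the number of
working servers, with $\cA(n)=\{1,\dots,\min\{n,3\}\}$ for $n\ge1$.
Then $(\rho_1,\rho_2,\rho_3)=(\frac12,\frac14,\frac16)$ and
$s\approx0.92$.

The words $23$ and $311$ both have weight $1/24$ and $M_0=7/24$. This
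is an exact overlap. Replacing $23311$ by $31123$ therefore preserves
$Z$. The covering argument for Theorem~\ref{thm_poly}(b) shows that
the attainable idle probabilities $1/Z(u)$ form a set of dimension
strictly less than $s$.

Nevertheless, $\dim_H\eta(\cU)=s$. For infinite words, $K$ is a
constant multiple of $1+M_0$, so $X$ determines $(M_0,M_1)$. We check
that this pair determines the first letter. For the first letters
$1,2,3$, the value of $M_0$ lies in $[\frac35,1]$,
$[\frac3{10},\frac12]$, $[\frac15,\frac13]$, respectively. So only
words $2v$ and $3v'$ can have the same $M_0$, and then $M_0(v)\le1/3$
and $M_0(v')\ge4/5$. Since $\bar\rho=1/2$, we have
$M_1(v)\le2M_0(v)\le2/3$. The bound on $M_0(v')$ forces $v'$ to begin
with $11$, so $M_1(v')>1$. From $M_1(av)=M_0(av)+\rho_aM_1(v)$, we get
\[
M_1(3v')-M_1(2v)=\tfrac16M_1(v')-\tfrac14M_1(v)>0.
\]
Hence $X$ is injective on $\cA^{\mathbb N}$, and the proof of
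(\ref{eq_main}) in Theorem~\ref{thm_main} applies without using
(\ref{eq_rate}). \te
\end{example}

\noindent\textbf{Remark~2.} Take $h(n)=n^{3/2}$ in
Example~\ref{ex_three}. With three servers, $\sum_a\rho_a=11/12$, and
the attainable costs form a Cantor set of measure zero and dimension
$s\approx0.92$. With a fourth server, $\sum_a\rho_a=25/24$. The
attainable costs then have dimension $1$, and they have positive
measure for almost every value of $h(0)$. \te

\section{Conclusion}\label{sec_conclusion}
We have studied the range of the average cost on the space of
deterministic stationary policies, for queues with distinct stable
service rates and an unbounded holding cost built from finitely many
real powers. If the holding cost is not a polynomial, the dimension of
the range is $\min\{1,s\}$ for all rates and operating costs. If it is
a polynomial, the same value is obtained unless two blocks of actions
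are interchangeable, and such blocks do occur for suitable rates.
Three questions remain open. We have not computed the dimension when
interchangeable blocks exist. We do not know whether the range in
Theorem~\ref{thm_main}(b) has positive measure for every $h(0)$, or
whether it always contains an interval. It would also be of interest
to treat the MDPs with bounded backward jumps of \cite{Xia2020}, whose
steady-state probabilities need not have a product form.

\end{document}
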